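\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[breaklinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}_{N\times N}}
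\newcommand{\rd}{\mathrm{d}}

\begin{document}

\title[Kernels of entrywise positivity preservers]{Kernels, spectra and extreme rays of entrywise positivity preservers on matrices with positive entries}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fix $N\geq2$ and let $f$ be any function which, applied entrywise, preserves positive semidefiniteness of $N\times N$ matrices with entries in $(0,\rho)$. We determine the kernel of $f[A]$ for every such matrix $A$. It is the kernel forced by the isogenic blocks of $A$, unless $f$ is a sum of fewer than $N$ powers on the interval spanned by the entries of $A$, and we list the exceptions. If $f$ is not such a sum near the origin, we bound $f[A]$ above and below by multiples of $\sum_{k<N}A^{\circ k}$, for all non-constant $A$ with entries in a compact subinterval; the bounds have the correct order in rank one. Both results are governed by one convex function attached to $f$. This function also identifies the extreme rays of the cone of preservers, which turn out to be dense. No regularity of $f$ is assumed.
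\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Prelude}

Fix $N\geq2$ and $\Omega=(0,\rho)$, where $0<\rho\leq\infty$. Let $\cP_N(\Omega)$ be the set of positive semidefinite $N\times N$ matrices with entries in $\Omega$. Let $\cC_N$ be the cone of \emph{preservers}: the functions $f:\Omega\to\R$ such that $f[A]=(f(a_{ij}))$ is positive semidefinite for all $A\in\cP_N(\Omega)$.

If rows $i$ and $j$ of $A$ coincide, then $\mathbf e_i-\mathbf e_j$ is a null vector of $f[A]$, whatever $f$ may be. We call the span of these vectors the \emph{isogenic kernel} $K(A)$. Belton, Guillot, Khare and Putinar \cite{BGKP1,BGKPpmp,BGKPiso} showed that $K(A)$ is the simultaneous kernel of the matrices $f[A]$ when $f$ runs through a sufficiently rich family, such as $N$ distinct real powers. Their interest came from the extremal problem for the pencil
\begin{equation}\label{Epencil}
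c_0x^{n_0}+\cdots+c_{N-1}x^{n_{N-1}}+c_Mx^M\qquad(n_0<\cdots<n_{N-1}<M),
\end{equation}
whose Rayleigh quotient jumps where $K(A)$ does. In \cite{BGKP2} they proved that a single pencil, with $c_0,\ldots,c_{N-1}>0$, has kernel $K(A)$ when $c_M$ lies strictly above the threshold of \cite{BGKP1,KT}. At the threshold they obtained positive definiteness provided that some row of $A$ has distinct entries. Jain \cite{Jain} decided when a single power beyond $N-2$ gives a positive definite matrix.

These results concern particular functions. Here we find the kernel of $f[A]$ for every $f\in\cC_N$ and every $A\in\cP_N(\Omega)$. Bouthat and Guillot \cite{BG} have recently characterized the preservers by finitely many differential inequalities, and have deduced optimal constants in domination inequalities. Our concern is with the boundary of the cone so described: which of the inequalities $\bv^Tf[A]\bv\geq0$ can be equalities, how close to equality they come at a given matrix, and which preservers cannot be decomposed.

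An example shows what may happen. For $N=3$, the function
\begin{equation}\label{Eexample}
f(x)=\begin{cases}1+x&\text{if }0<x\leq1,\\ \tfrac15\bigl(9x^{1/3}+x^2\bigr)&\text{if }x\geq1\end{cases}
\end{equation}
is a preserver on $(0,\infty)$, although $x^{1/3}$ is not. For $A$ with distinct rows, $f[A]$ is singular in exactly two situations. Either $A$ has rank one and its entries all lie in $(0,1]$ or all lie in $[1,\infty)$; or $A$ has rank two, collinear rows and entries in $(0,1]$. Moreover, $f$ is not the sum of two non-proportional preservers.

The general picture is similar. By a \emph{sum of $r$ powers} we mean a function $\sum_{i=1}^rc_ix^{\alpha_i}$ with positive coefficients and distinct real exponents; $r=0$ is allowed. Our first main result implies the following.

\smallskip
\emph{If $f\in\cC_N$, $A\in\cP_N(\Omega)$ and $\ker f[A]\neq K(A)$, then $f$ is a sum of fewer than $N$ powers on the whole interval $[\min a_{ij},\max a_{ij}]$.}
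\smallskip

Thus one unexpected null vector, a condition on finitely many values of $f$, determines the form of $f$ on an interval. The reason is that, unless $f$ is a sum of at most $N-2$ powers, the function
\begin{equation}\label{Epsi}
\psi_f(t):=\log\det\Bigl(\frac{\rd^{i+j}}{\rd t^{i+j}}f(e^t)\Bigr)_{i,j=0}^{N-2}
\end{equation}
is well defined and convex, and it is affine precisely where $f$ is a sum of $N-1$ powers. For $N=2$ this convexity is Vasudeva's condition \cite{Vas}. Averages of the measure $\psi_f''$ control the whole spectrum of $f[A]$, and the same measure decides whether $f$ is extreme.

Positivity of the entries is assumed throughout. In this respect our setting is narrower than that of \cite{BGKPiso}, and Section~\ref{Ssigned} shows that some such assumption is needed.

\subsection{Summary of contents}

Section~\ref{Shankel} collects the known facts we require, with proofs of the versions used here. Section~\ref{Sosc} introduces $\psi_f$ and relates it to matrices of rank one.

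Section~\ref{Skernel} contains the classification of kernels, Theorem~\ref{Tkernel}. Its quantitative form, Theorem~\ref{Tcompare}, is proved in Section~\ref{Sspec} for preservers which are not sums of fewer than $N$ powers near $0$. One consequence is that all preservers which are nowhere such a sum produce the same eigenvalues, up to bounded factors, on compact sets of non-constant matrices.

In Section~\ref{Sext} we find all the extreme rays of $\cC_N$ and show that a generic preserver is extreme. By contrast, the preservers in all dimensions are the power series with non-negative coefficients \cite{Sch,Vas}, and the only extreme ones are the monomials. Section~\ref{Srams} gives some consequences, including the behavior of maximizing sequences for the Rayleigh quotient of \eqref{Epencil}.

\subsection{List of symbols}

\begin{itemize}
\item $n:=N-1$, $h(x):=1+x+\cdots+x^{N-1}$ and $E_N:=\{0,1,2,\ldots\}\cup[N-2,\infty)$.
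\item $g(t):=f(e^t)$ and $g_k(t):=f^{(k)}(e^t)$, for $t\in U:=(-\infty,\log\rho)$.
\item $D:=\rd/\rd t$, $H_k(g):=(g^{(i+j)})_{i,j=0}^{k-1}$ and $\Delta_k:=\det H_k(g)$.
\item $\preceq$ is the Loewner order and $\circ$ is the entrywise product.
\item $X\asymp Y$ means that $C^{-1}Y\preceq X\preceq CY$ for a constant $C$, whose dependence is stated where it is used. This applies to numbers as well as to matrices.
\item $V(\bs):=\prod_{i<j}(s_j-s_i)$, and $[s_1,\ldots,s_k]$ denotes a divided difference.
\item $\beta_\bs$ is the B-spline with knots $\bs=(s_1,\ldots,s_k)$, normalized so that $(k-1)!\,[s_1,\ldots,s_k]\Phi=\int\Phi^{(k-1)}\beta_\bs$. It is a point mass if $k=1$. If the knots are not all equal, it is a bounded probability density, supported on their convex hull, positive in its interior, and continuous in $\bs$ as an element of $L^2$; see \cite{CS}.
\end{itemize}

\section{Hankel kernels and entrywise preservers}\label{Shankel}

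We begin with two classical results.

\begin{theorem}\label{Tclassical}\hfill
\begin{enumerate}
\item \textup{(Horn and Loewner \cite{Horn}; see also \cite{Vas,GKR}.)} Every $f\in\cC_N$ is continuous, and $f^{(k)}\geq0$ in the sense of distributions for $0\leq k\leq N-1$.
\item \textup{(FitzGerald and Horn \cite{FH}.)} If $\alpha\in E_N$ then $x^\alpha\in\cC_N$.
\end{enumerate}
\end{theorem}

\begin{definition}
Given an open interval $J$, let $\cH_k(J)$ be the cone of distributions $g$ on $J$ such that $p(D)^2g\geq0$ for every real polynomial $p$ of degree less than $k$.
\end{definition}

For smooth $g$, this says that $H_k(g)\succeq0$. If $k\geq2$ and $g\in\cH_k(J)$, then $g^{(2k-2)}\geq0$. Hence $g$ is of class $C^{2k-4}$, and $g^{(2k-4)}$ is convex. We take $g^{(2k-3)}$ to be its right derivative, which is non-decreasing and right continuous.

The next proposition is the form in which we need the differential characterization of preservers, which is due to Bouthat and Guillot \cite{BG}. No novelty is claimed for it.

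\begin{proposition}\label{Pchar}
A continuous function $f$ belongs to $\cC_N$ if and only if $g\in\cH_N(U)$ and $f,f',\ldots,f^{(N-1)}$ are non-negative on some interval $(0,\delta)$. In this case $g_k\in\cH_{N-k}(U)$ for $0\leq k<N$, and $f'$ preserves positivity on $\cP_{N-1}(\Omega)$.
\end{proposition}

We give a proof, as its ingredients will be used again. The first is a quantitative version of the Wronskian test for total positivity \cite[Chapter~2]{Karlin}. Integrals over interlacing arrays were used in a similar way in \cite{KT}.

\begin{lemma}\label{Lwronski}
Let $s_1<\cdots<s_k$ and $t_1<\cdots<t_k$, and let $g$ be smooth on $[s_1+t_1,s_k+t_k]$. Suppose that $\Delta_k\geq0$ and $C^{-1}\leq\Delta_j\leq C$ there, for all $j<k$. Then
\[
\det\bigl(g(s_i+t_j)\bigr)\asymp V(\bs)V(\bt)\int\Delta_k\,(\beta_\bs*\beta_\bt),
\]
with a constant depending only on $C$ and $k$.
\end{lemma}

\begin{proof}
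Let $\phi_1,\ldots,\phi_k$ be smooth on $[s_1,s_k]$, and let $W_j$ be the Wronskian of $\phi_1,\ldots,\phi_j$. We claim that if $W_k\geq0$ and $W_j\asymp1$ for $j<k$, then
\begin{equation}\label{Eone}
\det\bigl(\phi_i(s_j)\bigr)\asymp V(\bs)\int W_k\,\beta_\bs.
\end{equation}
Put $w_j:=W_jW_{j-2}/W_{j-1}^2$, where $W_0=W_{-1}=1$. Dividing by $\phi_1=w_1$ and subtracting consecutive columns gives
\[
\det\bigl(\phi_i(s_j)\bigr)=\prod_jw_1(s_j)\int_{s_j<y_j<s_{j+1}}\det\bigl((\phi_{i+1}/\phi_1)'(y_j)\bigr)_{i,j=1}^{k-1}\,\rd\by.
\]
The new functions have Wronskians $W_{j+1}/W_1^{j+1}$, so their weights are $w_2,\ldots,w_k$. By iteration, the determinant is the integral of $\prod_j\prod_iw_j(y^j_i)$ over all interlacing arrays $\by^1=\bs,\by^2,\ldots,\by^k$, where $\by^j$ has $k+1-j$ entries. This is comparable to the integral of $W_k(y_1^k)$ over the same arrays. The latter is the determinant for the functions $1,x,\ldots,x^{k-2}/(k-2)!,\Phi$, where $\Phi^{(k-1)}=W_k$. It is therefore a constant multiple of $V(\bs)\,[s_1,\ldots,s_k]\Phi$, and \eqref{Eone} follows.

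Now fix $x\in[s_1,s_k]$. The functions $y\mapsto g^{(i-1)}(x+y)$ have Wronskians $\Delta_j(x+y)$. By \eqref{Eone}, the quantities
\[
W_j(x):=\det\bigl(g^{(i-1)}(x+t_l)\bigr)_{i,l=1}^j\big/V(t_1,\ldots,t_j)
\]
satisfy $W_j\asymp1$ for $j<k$, and $W_k(x)\asymp\int\Delta_k(x+y)\beta_\bt(y)\,\rd y$. They are the Wronskians of the functions $\phi_j(x):=[t_1,\ldots,t_j]g(x+\cdot)$, for which $\det(\phi_j(s_i))=\det(g(s_i+t_j))/V(\bt)$. A second application of \eqref{Eone} completes the proof.
\end{proof}

\begin{lemma}\label{Lhankel}\hfill
\begin{enumerate}
\item A continuous function $g$ lies in $\cH_k(J)$ if and only if $(g(s_i+s_j))_{i,j=1}^k\succeq0$ whenever $2s_1,\ldots,2s_k\in J$.
\item If $k\geq2$ and $g\in\cH_k(U)$ is non-decreasing, then $g'\in\cH_{k-1}(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the matrices in (1) are positive semidefinite, take the $s_i$ in arithmetic progression and let the step tend to zero. The resulting finite differences show that $g\in\cH_k(J)$.

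For the other assertions we may mollify, and so assume that $g$ is smooth. For $\delta>0$, the function $G:=g+\delta\sum_{j=0}^{k-1}e^{jt}$ has $H_k(G)\succ0$. By Lemma~\ref{Lwronski}, all minors of the kernel $G(s+t)$ of order at most $k$ are positive. Letting $\delta\to0$ proves (1).

In (2), $G$ has a finite positive limit at $-\infty$. Take a minor of order $j+1\leq k$, and send its first row parameter to $-\infty$. Then divide by the Vandermonde determinants of the remaining row parameters and of the column parameters, and let each of these two groups coalesce. This shows that the Wronskian of $1,G,\ldots,G^{(j-1)}$ is non-negative. That Wronskian equals $\det H_j(G')$. At a fixed point it is a polynomial in $\delta$ with positive leading coefficient, so it is positive for all small $\delta>0$. Thus $H_{k-1}(G')\succ0$ at that point, and we let $\delta\to0$.
\end{proof}

The last ingredient is the integral identity of FitzGerald and Horn \cite{FH}. Given a positive semidefinite matrix $A$ with positive entries, choose an index $\ell$ for which $a_{\ell\ell}$ is largest, and put
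\begin{equation}\label{Epivot}
u_i:=a_{i\ell}/\sqrt{a_{\ell\ell}},\qquad B:=A-\bu\bu^T,\qquad A_\tau:=\bu\bu^T+\tau B.
\end{equation}
Then $B\succeq0$, its row and column $\ell$ vanish, and
\begin{equation}\label{EFH}
f[A]=f[\bu\bu^T]+\int_0^1B\circ f'[A_\tau]\,\rd\tau
\end{equation}
for locally Lipschitz $f$. If the entries of $A$ lie in $[a,b]$, then those of $A_\tau$ lie in $[a^2/b,b]$. A hat will denote deletion of the index $\ell$.

\begin{lemma}\label{LFH}
Let $0<a\leq b$ and $m\geq1$. Suppose that $\phi$ is right continuous on an open interval $X\subset(0,\infty)$ containing $[b(a/b)^{2^m},b]$, and that $\phi^{(k)}(e^t)\in\cH_{m-k}(\log X)$ for $0\leq k<m$. Then $\phi[A]\succeq0$ for all $A\in\cP_m([a,b])$.
\end{lemma}

\begin{proof}
This is clear if $m=1$. Otherwise, apply \eqref{EFH} to $\phi$. The first term is positive semidefinite by Lemma~\ref{Lhankel}(1). So is the integrand, by the Schur product theorem and the inductive hypothesis for $\phi'[\widehat{A}_\tau]$.
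\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pchar}]
Necessity follows from Theorem~\ref{Tclassical}(1), and from Lemma~\ref{Lhankel}(1) applied to matrices of rank one.

Conversely, assume the stated conditions, and suppose that $g_k\in\cH_{N-k}(U)$ for some $k\leq N-2$. Then $g_k$ is convex, and it is non-decreasing near $-\infty$, hence everywhere. Thus $g_k'\in\cH_{N-k-1}(U)$. The same holds for $g_{k+1}=e^{-t}g_k'$, because $p(D)^2(e^{-t}y)=e^{-t}p(D-1)^2y$. By induction, $g_k\in\cH_{N-k}(U)$ for all $k<N$. Now apply Lemma~\ref{LFH} to $f$ and to $f'$.
\end{proof}

\section{Osculating sums of powers}\label{Sosc}

We recall Gaussian quadrature \cite[Chapter~1]{Akh}. Let $L$ be a real linear functional on the polynomials in $\lambda$ of degree less than $2m$, with $L(p^2)>0$ for all non-zero $p$ of degree less than $m$. There is a unique monic polynomial $q$ of degree $m$ such that $L(q\lambda^j)=0$ for $j<m$. Its zeros $\lambda_i$ are real and simple, and $L(p)=\sum_iw_ip(\lambda_i)$ with all $w_i>0$. They are strictly interlaced by the zeros of the orthogonal polynomial of degree $m-1$.

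\begin{definition}
A preserver $f\in\cC_N$ is \emph{degenerate} if it is a sum of at most $N-2$ powers on $\Omega$.
\end{definition}

\begin{proposition}\label{Pdeg}
Let $f\in\cC_N$.
\begin{enumerate}
\item If $f$ is a sum of powers near $0$, then the exponents lie in $E_N$.
\item The function $f$ is non-degenerate if and only if $H_n(g)\succ0$ throughout $U$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) No exponent is negative, since $f$ is bounded near $0$. Suppose that the least non-integer exponent $\alpha$ is smaller than $N-2$, and put $k:=\lfloor\alpha\rfloor+2\leq N-1$. Then $f^{(k)}(x)\to-\infty$ as $x\to0$, contrary to Theorem~\ref{Tclassical}(1).

(2) If $f$ is degenerate, then $H_n(g)$ has rank less than $n$. Conversely, suppose that $H_n(g)$ is singular somewhere. Among the monic polynomials $p$ of degree less than $n$ for which the continuous function $p(D)^2g$ has a zero, choose one of least degree $m$. Let $2s_0$ be such a zero.

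For $\theta\in\R$ and $2s\in U$, the functional $y\mapsto p(D)y(s_0)+\theta y(s)$ is a limit of combinations of at most $N$ point evaluations. Since $g\in C^{2N-4}$, Lemma~\ref{Lhankel}(1) gives
\[
2\theta\,p(D)g(s_0+s)+\theta^2g(2s)\geq0\qquad(\theta\in\R).
\]
Hence $p(D)g=0$ near $2s_0$. The zero set of $p(D)^2g$ is therefore open as well as closed, and $p(D)g=0$ on $U$. If $m=0$ then $f=0$. Otherwise $H_m(g)\succ0$, by minimality, and $p$ is the orthogonal polynomial for the moments $g^{(j)}(2s_0)$. Gaussian quadrature and uniqueness for the equation $p(D)y=0$ show that $f$ is a sum of $m\leq N-2$ powers.
\end{proof}

For the rest of this section, $f\in\cC_N$ is non-degenerate. For $t\in U$, define
\[
L_t(\lambda^j):=g^{(j)}(t)\qquad(0\leq j\leq2n-1).
\]
Let $q_t$ and $r_t$ be the monic orthogonal polynomials of degrees $n$ and $n-1$, and put $\eta_t:=L_t(r_t^2)>0$. Then $r_t$ and $\eta_t$ are continuous in $t$, and $q_t$ is right continuous. Gaussian quadrature provides a sum of $n$ powers which agrees with $f$ to order $2n-1$ from the right at $e^t$. We call it the \emph{osculating sum}; its exponents are the zeros of $q_t$.

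The next result describes how these exponents move. For smooth $g$, equation \eqref{Etoda} is a familiar identity from the theory of the Toda lattice \cite{Moser}.

\begin{theorem}\label{Tosc}
The function $\psi_f=\log\Delta_n$ is convex. Its right derivative at $t$ is the sum of the zeros of $q_t$, and the measure $\mu=\mu_f:=\psi_f''$ has the following properties.
\begin{enumerate}
\item If $p$ has degree at most $n$, and $\theta$ is its coefficient of $\lambda^n$, then
\begin{align}
\rd q_t&=-r_t\,\rd\mu(t),\label{Etoda}\\
p(D)^2g&=L_t\bigl((p-\theta q_t)^2\bigr)\,\rd t+\theta^2\eta_t\,\rd\mu(t).\label{Esquare}
\end{align}
\item The measure $\mu$ vanishes on an open interval $J$ if and only if $f$ is a sum of fewer than $N$ powers on $\exp J$. There are then exactly $n$ powers, and their exponents are the zeros of $q_t$ for any $t\in J$.
\item The zeros of $q_t$ are non-negative. Their product $\Pi(t)=\det H_n(g')/\Delta_n$ is non-decreasing, and $\Pi(t)>0$ whenever $\mu((-\infty,t])>0$.
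\end{enumerate}
\end{theorem}

\begin{proof}
Write $H:=H_n(g)$ and $q_t=\lambda^n-\sum_{j<n}z_j\lambda^j$. Then
\[
H\bz=\by:=(g^{(n)},\ldots,g^{(2n-1)})^T.
\]
Since $H$ is locally Lipschitz and $\by$ has locally bounded variation, we have the identity of measures $H\,\rd\bz=\rd\by-H'\bz\,\rd t$. Each row of $H'$ except the last is the next row of $H$, and the last is $\by^T$. Hence all components of the right-hand side vanish except the last, which is
\[
\nu:=\rd g^{(2n-1)}-\bz^TH\bz\,\rd t.
\]
The last column of $H^{-1}$ is the coefficient vector of $r_t/\eta_t$, so $\rd q_t=-r_t\eta_t^{-1}\nu$. Furthermore, $H^{-1}H'$ is the companion matrix of $q_t$. Taking its trace gives $\psi_f'=z_{n-1}$, whence $\nu=\eta\,\psi_f''$. Taking its determinant gives the formula for $\Pi$.

This proves \eqref{Etoda}, and \eqref{Esquare} follows by completing the square. The singular part of $\nu$ is that of $g^{(2n)}$, so is non-negative. For almost every $t$, the density in \eqref{Esquare} is non-negative for all $p$ with rational coefficients, hence also for $p=q_t$. Thus $\nu\geq0$ and $\psi_f$ is convex.

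If $\mu$ vanishes on $J$, then $q_t$ is a fixed polynomial $q$ there, and $q(D)g=L_t(q)=0$. So $f$ coincides with its osculating sum on $\exp J$. Conversely, if $f$ is a sum of fewer than $N$ powers on $\exp J$, then there are $n$ of them, because $H\succ0$. In this case $\Delta_n$ is a multiple of an exponential function on $J$, and (2) follows.

By Lemma~\ref{Lhankel}(2) and right continuity, $H_n(g')\succeq0$ everywhere. That is, $L_t(\lambda p^2)\geq0$ whenever $\deg p<n$, so the zeros of $q_t$ are non-negative. By interlacing, those of $r_t$ are positive. Equation \eqref{Etoda} now gives $\rd\Pi=|r_t(0)|\,\rd\mu$ with $r_t(0)\neq0$. Since $\Pi\geq0$, this proves (3).
\end{proof}

For a non-constant vector $\bu$ with $\bu\bu^T\in\cP_N(\Omega)$, put
\begin{equation}\label{Eomega}
\omega_f(\bu):=\int(\beta_\bs*\beta_\bs)\,\rd\mu_f,\qquad\text{where }s_i:=\log u_i.
\end{equation}
The weight $\beta_\bs*\beta_\bs$ is a continuous probability density, positive exactly on $(2\min s_i,2\max s_i)$. It depends continuously on $\bs$ in the uniform norm, so $\omega_f$ is continuous.

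\begin{proposition}\label{Prankone}
Let $[a,b]\subset\Omega$, let $u_1,\ldots,u_k\in[\sqrt a,\sqrt b]$ be distinct, and put $s_i:=\log u_i$. Then
\[
\det f[\bu\bu^T]\asymp\begin{cases}V(\bs)^2&\text{if }k<N,\\ V(\bs)^2\,\omega_f(\bu)&\text{if }k=N,\end{cases}
\]
with a constant depending only on $f$, $N$, $a$ and $b$.
\end{proposition}

\begin{proof}
Mollify $g$ on a compact neighborhood of $[\log a,\log b]$, using a superscript $\epsilon$ for the resulting objects. Since $g\in C^{2n-2}$, the determinants $\Delta_j^\epsilon$ with $j\leq n$ converge uniformly to positive limits, and so does $\eta^\epsilon$. By \eqref{Esquare},
\[
\Delta_N^\epsilon=\Delta_n^\epsilon\,\eta^\epsilon\,(\log\Delta_n^\epsilon)''\asymp(\log\Delta_n^\epsilon)''
\]
uniformly in $\epsilon$. The non-negative functions on the right converge to $\mu_f$ as distributions, hence vaguely as measures. Apply Lemma~\ref{Lwronski} with $\bt=\bs$ and let $\epsilon\to0$.
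\end{proof}

\section{The kernel of an entrywise transform}\label{Skernel}

\begin{theorem}\label{Tkernel}
Let $f\in\cC_N$ and $A\in\cP_N(\Omega)$, and let $a$ and $b$ be the least and greatest entries of $A$. If $f$ is non-degenerate, then $\ker f[A]=K(A)$ except in the following two cases.
\begin{enumerate}
\item The matrix $A$ has rank one and distinct rows, and $f$ is a sum of $N-1$ powers on $[a,b]$.
\item The matrix $A$ has rank two, its rows are distinct points of an affine line, and $f$ agrees on $(0,b]$ with a polynomial of degree $N-2$ whose coefficients are all positive.
\end{enumerate}
In both cases $f[A]$ has rank $N-1$. In these cases, and also whenever $f$ is degenerate,
\begin{equation}\label{Esim}
\ker f[A]=\bigcap_\alpha\ker A^{\circ\alpha},
\end{equation}
where $\alpha$ runs through the exponents in the sum of powers concerned.
\end{theorem}

We use two elementary facts. If $A$ is the Gram matrix of $\bx_1,\ldots,\bx_N$, then its rows are the images of these vectors under a linear map which is injective on their span. In particular, rows $i$ and $j$ differ if and only if $a_{ii}+a_{jj}-2a_{ij}>0$. It follows, as in \cite[Section~3]{BGKPiso}, that the vector in \eqref{Epivot} satisfies
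\begin{equation}\label{Etop}
u_j<u_\ell\qquad\text{whenever rows $j$ and $\ell$ of $A$ differ.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Tkernel}]
Whenever \eqref{Esim} is asserted, $f[A]$ is a positive combination of positive semidefinite matrices $A^{\circ\alpha}$. For degenerate $f$ this uses Proposition~\ref{Pdeg}(1) and Theorem~\ref{Tclassical}(2). Thus \eqref{Esim} holds.

In case (1), $f[A]$ is a sum of $N-1$ matrices of rank one, so is singular. In case (2), the identity
\begin{equation}\label{Etensor}
\bv^TA^{\circ k}\bv=\Bigl\|\sum_iv_i\bx_i^{\otimes k}\Bigr\|^2
\end{equation}
shows that $f[A]\bv=0$ if and only if $\sum_iv_iP(\bx_i)=0$ for every polynomial $P$ of degree at most $N-2$. On a line these are only $N-1$ conditions, so $f[A]$ is again singular.

Now let $f$ be non-degenerate, and suppose that $\ker f[A]\neq K(A)$. We prove by induction on $N$ that (1) or (2) holds, and that the kernel has dimension one.

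\smallskip\noindent\emph{Step 1: the rank-one part.}
Let $\overline A$ be the compression of $A$ along its isogenic blocks \cite{BGKPiso}, which keeps one index from each class of equal rows. If $\cW$ is the incidence matrix of these classes, then $f[A]=\cW f[\overline A]\cW^T$ and $K(A)=\ker\cW^T$. Hence $f[\overline A]$ has a null vector $\bv\neq0$.

Restrict $\overline A$ to the support of $\bv$, and apply \eqref{Epivot} and \eqref{EFH} to the resulting matrix, whose rows are distinct. By Proposition~\ref{Pchar}, both terms in \eqref{EFH} are positive semidefinite. Therefore
\begin{equation}\label{Enull}
\bv^Tf[\bu\bu^T]\bv=0\qquad\text{and}\qquad\int_0^1\bv^T\bigl(B\circ f'[A_\tau]\bigr)\bv\,\rd\tau=0.
\end{equation}
In the first equation, merge equal entries of $\bu$ and add the corresponding entries of $\bv$. By \eqref{Etop}, the entry $v_\ell\neq0$ is unaffected. Proposition~\ref{Prankone} then forces $\bu$ to have $N$ distinct entries, with $\omega_f(\bu)=0$.

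It follows that $A$ has distinct rows and that $\bv$ has no zero entry. As $\bv$ was arbitrary, the kernel has dimension one. By Theorem~\ref{Tosc} and continuity,
\begin{equation}\label{Elocal}
f(x)=\sum_{\alpha\in S}c_\alpha x^\alpha\qquad(\min_iu_i^2\leq x\leq b),
\end{equation}
where $S\subset[0,\infty)$ has $n$ elements and each $c_\alpha$ is positive. If $A$ has rank one, this is case (1).

\smallskip\noindent\emph{Step 2: continuation to the origin.}
Suppose that $A$ has rank at least two. Write $B$ as a sum of matrices $\bw\bw^T$, and fix one term with $\bw\neq0$. Then $\bz:=\widehat\bv\circ\widehat\bw\neq0$. The integrand in \eqref{Enull} is non-negative and right continuous, and it is continuous if $N\geq3$. Hence $\bz$ is a null vector of $f'[\widehat\bu\widehat\bu^T]$, and also of $f'[\widehat A]$ if $N\geq3$. By \eqref{Elocal}, the first of these statements means that
\begin{equation}\label{Emoments}
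\sum_{j\neq\ell}z_ju_j^{\alpha-1}=0\qquad(\alpha\in S\setminus\{0\}).
\end{equation}
Generalized Vandermonde matrices are invertible, so there must be fewer than $n$ equations here. Thus $0\in S$, and $\Pi$ vanishes immediately to the left of $\log b$. By Theorem~\ref{Tosc}(3), $\mu_f$ vanishes on $(-\infty,\log b)$. Hence \eqref{Elocal} holds on all of $(0,b]$.

\smallskip\noindent\emph{Step 3: the exponents.}
We claim that $S=\{0,\ldots,N-2\}$. This is already known if $N=2$, so let $N\geq3$.

Suppose first that $\widehat A$ has rank one. Then $\widehat\bw$ is a multiple of $\widehat\bu$, and \eqref{Emoments} gives $\sum_{j\neq\ell}v_ju_j^\alpha=0$ for some $\alpha\in S$. But the first equation in \eqref{Enull} gives $\sum_jv_ju_j^\alpha=0$. Hence $v_\ell=0$, a contradiction.

So $\widehat A$ has distinct rows and rank at least two, and $f'[\widehat A]$ is singular. The preserver $f'\in\cC_{N-1}$ is non-degenerate, being a sum of $N-2$ powers near $0$. By the inductive hypothesis, its exponents are $0,\ldots,N-3$. This proves the claim.

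\smallskip\noindent\emph{Step 4: collinearity.}
By \eqref{Etensor}, $\sum_iv_iP(\bx_i)=0$ whenever $\deg P\leq N-2$. Suppose that some $\bx_i$ lies off the line through two other points $\bx_j$ and $\bx_k$. Choose one affine function vanishing at $\bx_j$ and $\bx_k$, and one vanishing at each of the other $N-3$ points different from $\bx_i$, none of them vanishing at $\bx_i$. Taking $P$ to be their product gives $v_i=0$, a contradiction. So the points are collinear, $A$ has rank two, and case (2) holds.
\end{proof}

\begin{corollary}\label{Ckernel}
A preserver $f\in\cC_N$ satisfies $\ker f[A]=K(A)$ for all $A\in\cP_N(\Omega)$ if and only if it is not a sum of fewer than $N$ powers on any open interval. In particular, this holds for every real-analytic preserver which is not such a sum on $\Omega$.
\end{corollary}

\begin{proof}
Sufficiency is contained in Theorem~\ref{Tkernel}. For necessity, take a matrix of rank one with distinct rows and with entries in the offending interval.
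\end{proof}

We call the preservers in Corollary~\ref{Ckernel} \emph{separating}. Equivalently, $f$ is non-degenerate and $\psi_f$ is strictly convex.

\section{Spectral comparison across the strata}\label{Sspec}

As $A$ approaches a smaller isogenic stratum, several eigenvalues of $f[A]$ may tend to zero at different rates. The next theorem compares them all with those of $h[A]=\sum_{k<N}A^{\circ k}$. Note that if $A$ is not constant, then neither is the vector $\bu$ in \eqref{Epivot}, by \eqref{Etop}.

\begin{theorem}\label{Tcompare}
Suppose that $f\in\cC_N$ is not a sum of fewer than $N$ powers on any interval $(0,\delta)$, and let $[a,b]\subset\Omega$. There is a constant $C=C(f,N,a,b)$ such that
\begin{equation}\label{Ecompare}
C^{-1}\min\{1,\omega_f(\bu)\}\,h[A]\preceq f[A]\preceq C\max\{1,\omega_f(\bu)\}\,h[A]
\end{equation}
for every non-constant $A\in\cP_N([a,b])$, where $\bu$ is given by \eqref{Epivot} and $\omega_f$ by \eqref{Eomega}. If $A$ has rank one and distinct rows, then the eigenvalues of $h[A]^{-1}f[A]$ are $1,\ldots,1,\omega_f(\bu)$, each to within a factor of $C$.
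\end{theorem}

The proof treats the two terms of \eqref{EFH} separately. For the integral, we show that one differentiation makes all the relevant inequalities strict.

\begin{lemma}\label{Lstrict}
Let $f$ be as in Theorem~\ref{Tcompare}, and let $[a,b]\subset\Omega$. Then $f'[X]\asymp h'[X]$ uniformly for $X\in\cP_{N-1}([a,b])$.
\end{lemma}

\begin{proof}
We claim that $H_{N-k}(g_k)\asymp\mathrm{Id}$ on compact subsets of $U$, for $1\leq k<N$.

The function $f$ is non-degenerate, and $\mu_f((-\infty,t])>0$ for every $t\in U$. By Theorem~\ref{Tosc}(3), $\det H_n(g')$ is locally bounded away from zero. The matrix $H_n(g')$ is also positive semidefinite and locally bounded. This proves the claim for $k=1$, since $H_n(g_1)$ is obtained from $e^{-t}H_n(g')$ by a fixed congruence. If $N\geq3$, it follows that $f'\in\cC_{N-1}$ is not a sum of fewer than $N-1$ powers on any interval. The claim now follows by induction on $N$.

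The claim applies to $h$ as well. So, for small $\epsilon>0$, both $f'-\epsilon h'$ and $h'-\epsilon f'$ satisfy the hypotheses of Lemma~\ref{LFH} with $m=N-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tcompare}]
All implied constants depend only on $f$, $N$, $a$ and $b$. First let $\bu$ be any vector with distinct positive entries and $u_i^2\in[a^2/b,b]$, and put $s_i:=\log u_i$. Newton's interpolation formula gives
\[
f[\bu\bu^T]=TG_fT^T,\qquad T_{ij}:=\prod_{l<j}(s_i-s_l),
\]
where $(G_f)_{ij}:=[s_1,\ldots,s_i]_x[s_1,\ldots,s_j]_y\,g(x+y)$. This entry is a constant multiple of an average of $g^{(i+j-2)}$, so is bounded unless $i=j=N$.

Let $G'$ be the leading $n\times n$ block of $G_f$. Proposition~\ref{Prankone} gives $\det G'\asymp1$ and $\det G_f\asymp\omega_f(\bu)$. As $G'$ is bounded and positive semidefinite, $G'\asymp\mathrm{Id}_n$. Block elimination now yields
\[
G_f=Y^T(G'\oplus\sigma)Y,\qquad\sigma\asymp\omega_f(\bu),
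\]
with $Y$ and $Y^{-1}$ bounded. The measure $\mu_h$ has a positive continuous density, so the same argument gives $G_h\asymp\mathrm{Id}_N$.

The assertion about eigenvalues follows from the min-max principle. We also obtain \eqref{Ecompare} with $\bu\bu^T$ in place of $A$. By continuity, this inequality extends to non-constant $\bu$ with repeated entries.

For general $A$, apply Lemma~\ref{Lstrict} on $[a^2/b,b]$ to $\widehat A_\tau$. The Schur product theorem gives $B\circ f'[A_\tau]\asymp B\circ h'[A_\tau]$. Adding the two estimates in \eqref{EFH} proves \eqref{Ecompare}.
\end{proof}

\begin{corollary}\label{Ccompare}
Let $f\in\cC_N$ be separating, and let $\cK\subset\cP_N(\Omega)$ be a compact set containing no constant matrix. Then $f[A]\asymp h[A]$ uniformly for $A\in\cK$. In particular, the $j$th largest eigenvalues of $f[A]$ and $h[A]$ are uniformly comparable, for every $j$.
\end{corollary}

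\begin{proof}
The vectors $\bu$ arising from matrices in $\cK$, for all permitted choices of $\ell$, form a compact set of non-constant vectors. On this set $\omega_f$ is continuous and positive.
\end{proof}

\section{Extreme rays}\label{Sext}

A non-zero $f\in\cC_N$ is \emph{extreme} if, whenever $f=f_1+f_2$ with $f_1,f_2\in\cC_N$, both summands are multiples of $f$. A convex function $\psi$ is \emph{strongly convex} on an interval if $\psi''\geq\delta\,\rd t$ there, for some $\delta>0$.

\begin{theorem}\label{Text}
A preserver $f\in\cC_N$ is extreme if and only if one of the following holds.
\begin{enumerate}
\item $f(x)=cx^\alpha$, with $c>0$ and $\alpha\in E_N$.
\item $f$ is not a sum of fewer than $N$ powers on $\Omega$, and $\psi_f$ is not strongly convex on any open interval.
\end{enumerate}
The set of extreme preservers contains a dense $G_\delta$ subset of $\cC_N$, for the topology of locally uniform convergence.
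\end{theorem}

\begin{proof}
\emph{Step 1: sums of powers.}
If $f$ is a sum of powers, then each term is a preserver, by Proposition~\ref{Pdeg}(1) and Theorem~\ref{Tclassical}(2). So $f$ can be extreme only if there is one term. Conversely, suppose that $x^\alpha=f_1+f_2$. For $\bu=(u_1,u_2)^T$, the vector $(u_2^\alpha,-u_1^\alpha)^T$ is annihilated by $(\bu\bu^T)^{\circ\alpha}$, hence by $f_1[\bu\bu^T]$. Thus $x^{-\alpha}f_1(x)$ takes the same value at $u_1^2$ and at $u_1u_2$, and so is constant.

From now on, $f$ is not a sum of fewer than $N$ powers. Thus $f$ is non-degenerate and $\mu=\mu_f\neq0$.

\smallskip\noindent\emph{Step 2: strong convexity allows a decomposition.}
Suppose that $\psi_f$ is strongly convex on some interval. By \eqref{Esquare}, there are an open interval $J$ and a number $\delta>0$ such that
\begin{equation}\label{Eslack}
p(D)^2g\geq\delta\|p\|^2\,\rd t\quad\text{on }J\qquad(\deg p<N),
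\end{equation}
where $\|p\|$ is the Euclidean norm of the coefficient vector. If $\chi\neq0$ is a test function supported in $J$, then $g\pm\epsilon\chi\in\cH_N(U)$ for small $\epsilon$. These functions agree with $g$ near $-\infty$, so they define preservers, by Proposition~\ref{Pchar}. Hence $f$ is not extreme.

\smallskip\noindent\emph{Step 3: the converse.}
Assume (2), and let $f=f_1+f_2$ in $\cC_N$. Let $L_t^1$ be the functional formed from the derivatives of $f_1(e^t)$, and let $\kappa$ be the density of the absolutely continuous part of $\mu$.

For almost every $t$, the densities of $p(D)^2f_1(e^t)$ and $p(D)^2g$ are quadratic forms in $p$, the first being non-negative and dominated by the second. The Cauchy--Schwarz inequality and \eqref{Esquare} give
\[
L_t^1(q_t\lambda^j)^2\leq\eta_t\,\kappa(t)\,L_t(\lambda^{2j})\qquad(0\leq j<n)
\]
for almost every $t$. The left-hand side is right continuous, and $\kappa$ has essential infimum zero on every interval. Therefore $L_t^1(q_t\lambda^j)=0$ for all $t\in U$ and all $j<n$.

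Consider the non-degenerate preserver $\widetilde f:=f+f_1$, and mark the objects attached to it with a tilde. We have shown that $\widetilde q_t=q_t$ for all $t$. By Theorem~\ref{Tosc}, it follows that $\widetilde\mu=\mu$ and $\widetilde r_t\,\rd\mu=r_t\,\rd\mu$. As $\mu\neq0$, there is a point $t_0$ with $\widetilde r_{t_0}=r_{t_0}$.

The quadrature rules for $L_{t_0}$ and $\widetilde L_{t_0}$ have the same nodes $\lambda_i$. Both sets of weights solve the system
\[
\sum_{i=1}^nw_i\,r_{t_0}(\lambda_i)\lambda_i^j=0\qquad(0\leq j\leq n-2).
\]
Its solution space has dimension one, because $r_{t_0}(\lambda_i)\neq0$ for all $i$. Hence $\widetilde L_{t_0}=cL_{t_0}$ for some $c$. Now $y:=\widetilde g-cg$ solves the linear equation $q_t(D)y=0$, which has order $n$ and locally bounded coefficients, and its Cauchy data vanish at $t_0$. By Gronwall's inequality $y=0$. So $f_1$ is a multiple of $f$, and $f$ is extreme.

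\smallskip\noindent\emph{Step 4: genericity.}
The cone $\cC_N$ is closed in $C(\Omega)$, so is a Baire space. Let $\mathcal D$ be the set of smooth preservers with $H_N(g)\succ0$ throughout $U$. This set is dense: average the dilates $f(\theta x)$ against a smooth probability density supported in $(1-\epsilon,1)$, and add $\epsilon h$.

Fix $\bu$ with distinct entries and $\bu\bu^T\in\cP_N(\Omega)$. The closed set on which $\det f[\bu\bu^T]=0$ contains all sums of fewer than $N$ powers. It misses $\mathcal D$, so is nowhere dense.

Given $J$ and $\delta$, let $F_{J,\delta}$ be the closed set of preservers satisfying \eqref{Eslack}. Take $f\in\mathcal D$, a point $t_0\in J$, and a test function $\chi$ with $\chi^{(2n)}(0)=1$. For small $\epsilon>0$, let $\theta\geq0$ be the largest number such that
\[
g(t)-\theta\epsilon^{2n}\chi\bigl((t-t_0)/\epsilon\bigr)
\]
belongs to $\cH_N(U)$. Then $\theta\leq g^{(2n)}(t_0)$, so these functions converge uniformly to $g$ as $\epsilon\to0$. They define preservers, by Proposition~\ref{Pchar}. By maximality of $\theta$, the matrix $H_N$ of each is singular at some point of $J$, so none of them lies in $F_{J,\delta}$. Thus $F_{J,\delta}$ is nowhere dense.

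Remove the first closed set, and all the sets $F_{J,\delta}$ with rational endpoints and rational $\delta$. What remains is a dense $G_\delta$ set, and all its elements satisfy (2).
\end{proof}

\section{Ramifications}\label{Srams}

\subsection{The Rayleigh quotient}

Let $\rho<\infty$ and $h_0(x):=\sum_{j<N}c_jx^{n_j}$, where each $c_j$ is positive and $n_0<\cdots<n_{N-1}<M$ lie in $E_N$. As in \cite{BGKPiso}, let $R_A$ be the least number with $A^{\circ M}\preceq R_A\,h_0[A]$. Its supremum $\cR$ over $\cP_N((0,\rho])$ is finite \cite{KT}. We show that the discontinuity of $R_A$ cannot be avoided when maximizing it.

\begin{corollary}
The supremum $\cR$ is not attained on $\cP_N((0,\rho])$. If $a>0$ and the matrices $A_k\in\cP_N([a,\rho])$ satisfy $R_{A_k}\to\cR$, then $A_k\to\rho\one$.
\end{corollary}

\begin{proof}
The function $f:=\cR h_0-x^M$ is a separating preserver on $(0,\rho)$, because distinct powers are linearly independent. Being convex, $\psi_f$ is bounded below near $\log\rho$. Hence $H_n(g)\succ0$ at $\log\rho$, and in particular $f(\rho)>0$. Continue $f$ beyond $\rho$ by its osculating sum. The result is of class $C^{2n-1}$, and it is a preserver on $(0,\infty)$ by Proposition~\ref{Pchar}.

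Let $\cK\subset\cP_N([a,\rho])$ be compact and contain no constant matrix. On the corresponding vectors $\bu$, the function $\omega_f$ is bounded away from zero and $\omega_{h_0}$ is bounded. Theorem~\ref{Tcompare}, applied to $f$ and to $h_0$, gives $f[A]\succeq\epsilon h_0[A]$ on $\cK$ for some $\epsilon>0$. That is, $R_A\leq\cR-\epsilon$ there.

Every limit point of $(A_k)$ therefore has the form $x\one$. Since $R_{\theta A}\geq\theta^{M-n_{N-1}}R_A$ for $\theta\geq1$, we must have $x=\rho$. Finally, the value of the quotient at $\rho\one$ is $\rho^M/h_0(\rho)$, which is less than $\cR$ because $f(\rho)>0$.
\end{proof}

In particular, the threshold pencil $\cR h_0[A]-A^{\circ M}$ is positive definite whenever $A\in\cP_N((0,\rho])$ has distinct rows. For positive entries, this removes the assumption in \cite[Theorem~2.8]{BGKP2} that one row has distinct entries.

\subsection{Distance to the smaller strata}

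\begin{corollary}
With $f$ and $\cK$ as in Corollary~\ref{Ccompare}, there exists $c>0$ such that
\[
\det f[A]\geq c\prod_{i<j}(a_{ii}+a_{jj}-2a_{ij})\qquad(A\in\cK).
\]
The two sides are comparable for the matrices of rank one in $\cK$.
\end{corollary}

\begin{proof}
It suffices to take $f=h$, and $A$ the Gram matrix of distinct vectors $\bx_i$. Fix $k$, let $\by_j$ be the unit vector along $\bx_k-\bx_j$, and put $P(\bx):=\prod_{j<k}\langle\bx-\bx_j,\by_j\rangle$. This polynomial has degree less than $N$ and bounded coefficients. If $\bv$ is supported on $\{1,\ldots,k\}$ and $v_k=1$, then \eqref{Etensor} gives
\[
\prod_{j<k}\|\bx_k-\bx_j\|^2=\Bigl(\sum_iv_iP(\bx_i)\Bigr)^2\leq C\,\bv^Th[A]\bv.
\]
This is a lower bound for the $k$th pivot of $h[A]$, and we multiply over $k$. In rank one, $\det h[\bu\bu^T]=V(\bu)^2$.
\end{proof}

\subsection{Prescribing the measure}

Away from the origin, the measure $\mu_f$ is unrestricted.

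\begin{proposition}
Let $\mu$ be a positive Radon measure on $\R$ whose support is bounded below. There is a non-degenerate preserver $f$ on $(0,\infty)$ with $\mu_f=\mu$, and with $f(x)=1+x+\cdots+x^{N-2}$ near $0$.
\end{proposition}

\begin{proof}
Suppose first that $\mu$ has locally finite support. Begin with the stated polynomial. At each atom $t$, increase $g^{(2n-1)}$ by $\eta_t\,\mu(\{t\})$, keep the lower derivatives fixed, and continue with the osculating sum for the new data. The resulting function lies in $\cH_N(\R)$. It defines a preserver by Proposition~\ref{Pchar}, and its measure is $\mu$ by \eqref{Esquare}.

In general, apply this construction after moving the mass of each interval $((i-1)/k,i/k]$ to its right endpoint. By Theorem~\ref{Tosc}, the osculating exponents at $t$ lie between $0$ and $\Lambda(t):=\binom n2+\mu((-\infty,t])$, for every $k$. Hence $0\leq g^{(j)}\leq\Lambda^jg$ for $1\leq j\leq2n-1$. A subsequence therefore converges in $C^{2n-2}$ on compact sets. Along it, the functions $\log\Delta_n$ agree near $-\infty$ and their second derivatives converge vaguely to $\mu$. So the limit has the required properties.
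\end{proof}

By Theorem~\ref{Text}, every non-zero singular measure of this kind produces an extreme preserver. The function \eqref{Eexample} corresponds to $N=3$ and $\mu=\frac43\delta_0$: at $t=0$, the data $(g,g',g'',g''')$ change from $(2,1,1,1)$ to $(2,1,1,5/3)$. The assertions made about it in the introduction follow from Theorems~\ref{Tkernel} and~\ref{Text}.

\subsection{Entries of both signs}\label{Ssigned}

The function
\[
f(x):=e^{|x|}\cos\bigl(2\pi\min\{x,0\}\bigr)
\]
preserves positivity on $\cP_2(\R)$, since $|f(a_{12})|\leq e^{(a_{11}+a_{22})/2}$. It is not a multiple of a power of $|x|$ on any interval. Nevertheless, it maps the matrix $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, whose rows are distinct, to a constant matrix. Thus Theorem~\ref{Tkernel} does not extend as it stands to entries of both signs.

\end{document}
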